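# The oracle property for longitudinal quantile regression under adversarial recording errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fu, Fu and Song proved an oracle property for penalized smoothed quantile estimating equations with a fixed number of covariates and exactly recorded data. We determine how inaccurately the data may be recorded before this property becomes unattainable. An adversary who sees all $N$ subjects may alter the responses and covariates of every one of them, the $i$th largest alteration having size at most a known $\gamma_i\in[0,\infty]$. The oracle property is attainable over our model class if and only if
$$\sum_{i:\,\gamma_i>c/\sqrt N}\min(1,N^{1/4}\gamma_i)=o(\sqrt N)\quad\text{for every }c>0 .$$
Sufficiency is proved for a modified estimator, which has the limit law of the oracle that sees the true data. We assume bounded cluster sizes, well-conditioned sub-Gaussian covariates, Lipschitz error densities and prespecified working matrices. With $d$ covariates, $s$ of them active, we require $s\log(d\vee N)=o(N^{3/8})$ and signals of order at least $\{\log(d\vee N)/N\}^{1/2}$. Necessity holds for all estimators, already in the location model.

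**KEYWORDS** Adversarial contamination; estimating equations; oracle property; smoothing; variable selection

## 1. Introduction

A selection method has the oracle property if it finds the active covariates and estimates their coefficients as well as if they had been known. Fan and Li [1] established this for nonconcave penalized likelihood. Johnson et al. [2] treated penalized estimating functions, and Wang et al. [3] treated longitudinal data of growing dimension. In quantile regression, Zu et al. [4] studied penalized estimating equations for ultra-high-dimensional longitudinal data. For independent data, He et al. [5] proved normality of smoothed regression quantiles in dimension $o(N^{3/8})$. Tan et al. [6] obtained the oracle property for signals of order $(\log d/N)^{1/2}$.

Fu, Fu and Song [7] combined a working correlation, leverage weights, the SCAD penalty and the smoothing of Heller [8]. Their Theorem 2.3 gives root-$N$ consistency, sparsity and asymptotic normality for fixed $d$. Their method is motivated by contamination, but the theorem assumes that every subject follows the model and has bounded covariates.

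Most guarantees under contamination concern gross errors in a small part of the sample. Avella-Medina and Ronchetti [9] proved oracle properties and stability near the model for generalized linear models. Beyhum [10] developed inference for a high-dimensional linear model with outliers. Pensia et al. [11] and Liu and Novikov [12] bounded the Euclidean error in linear regression when an adversary replaces a fraction $\varepsilon$ of the sample; the main bounds in [12] are $\varepsilon^{1/2}$ and $\varepsilon^{3/4}$. Resende [13] obtained Gaussian approximations for contaminated trimmed means.

Small errors in many observations are a separate difficulty. Hampel [14] introduced the local-shift sensitivity to measure their effect, and it is infinite for the median. Estimation rates under Wasserstein perturbations, alone or together with outliers, are given in [15–17]. To our knowledge, no earlier work identifies the error sizes that are compatible with the oracle property in quantile regression.

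This paper does so. Under the conditions listed in the abstract, we extend the conclusions of Theorem 2.3 of [7] to growing $s$, to $d\gg N$, and to data in which every subject may be altered. There is no loss of asymptotic efficiency, and the condition on the error sizes is necessary. The estimator must be modified for this purpose, as Section 3 shows.

Several components have earlier sources. The initial fit is the smoothed lasso of [6], analysed by the convexity argument of van de Geer [18]. Truncating a score and then recalibrating it goes back to Hampel [14] and Krasker [19]. The forward–backward search follows Zhang [20]. Screening by pairwise inner products appears in robust mean testing [21].

Section 2 gives the method and the theorems, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Recording errors and the estimator

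The true data $(X_i,y_i)$, $i=1,\dots,N$, are independent but need not be identically distributed. They satisfy
$$y_{ij}=x_{ij}^\top\beta_0+\epsilon_{ij},\qquad \mathbb P(\epsilon_{ij}\le0\mid X_i)=\tau,\qquad j=1,\dots,n_i,$$
where $X_i$ has rows $x_{ij}^\top$ and $\tau\in(0,1)$ is fixed. Dependence within a subject is unrestricted. Let $T_0$ be the support of $\beta_0\in\mathbb R^d$, and put $s=|T_0|\ge1$, $\ell=\log(d\vee N)$ and $g=\log N$. The model may change with $N$. A subscript $T$ selects coordinates or columns, and vectors indexed by $T$ are padded with zeros when necessary.

We observe only the recorded data $(X_i^*,y_i^*)$. They have the same cluster sizes and may depend on the whole true sample in any way. Put $\epsilon_{ij}^*=y_{ij}^*-x_{ij}^{*\top}\beta_0$. The size of the error in subject $i$, as seen through the columns $T$, is
$$\Delta_i(T)=\max_j\big\{|\epsilon^*_{ij}-\epsilon_{ij}|+\|(x^*_{ij}-x_{ij})_T\|\big\}.$$

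Let $B_i$ be known nonrandom $n_i\times n_i$ matrices, such as the inverse working covariances $V_i^{-1}$. As in [7], define the sign vector and its smoothed version by
$$S_i=\big(\tau-I(\epsilon_{ij}\le0)\big)_j,\qquad \tilde S_i(\beta)=\big(\tau-\Phi\{(x_{ij}^\top\beta-y_{ij})/h\}\big)_j .$$
For a slowly vanishing sequence $\eta$, specified in Section 2.2, take
$$h=(\eta/N)^{1/4},\qquad K=\eta^{-1/4},\qquad b=N^{-1/10}.$$
Let $[\,\cdot\,]_L$ denote entrywise truncation to $[-L,L]$, and put
$$\psi_i(u)=[B_i^\top X_iu]_L,\qquad \Lambda_i^b(\beta)=\operatorname{diag}\big(b^{-1}\phi\{(y_{ij}-x_{ij}^\top\beta)/b\}\big)_j .$$
A star means that a quantity is computed from the recorded data.

For a nonempty set $T$, we define weights by two deletions.

1. Delete each subject having $\|x^*_{ij,T}\|>g\sqrt{|T|}$ for some $j$.
2. Say that two remaining subjects $i\ne i'$ conflict if $|x^{*\top}_{ij,T}x^*_{i'j',T}|>g^2\sqrt{|T|}$ for some $j,j'$. Delete conflicting pairs, one pair at a time, until none remains.

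Set $\omega_i=1$ for retained subjects and $\omega_i=0$ otherwise. For $u$ and $\beta$ supported on $T$, let
$$W^*(u,\beta)=\frac1N\sum_i\omega_i\psi_i^*(u)^\top\tilde S_i^*(\beta),\qquad
J^*(u,\beta)=\frac1N\sum_i\omega_iX_{i,T}^{*\top}\Lambda_i^{b*}(\beta)\psi^*_i(u).$$

**Algorithm 1 (Refitting).** The inputs are $T$, the matrices $B_i$, a vector $a\in\mathbb R^T$, a level $L$ and an initial estimate $\bar\beta$.

*Step 0.* Compute the weights and $\hat A=N^{-1}\sum_i\omega_iX_{i,T}^{*\top}B_i\Lambda_i^{b*}(\bar\beta_T)X^*_{i,T}$.

*Step 1.* Starting at $\bar\beta_T$, obtain $\hat\beta$ by $\lceil g\rceil$ updates
$$\beta\leftarrow\beta+\hat A^{-1}N^{-1}\sum_i\omega_iX_{i,T}^{*\top}B_i\tilde S^*_i(\beta).$$

*Step 2.* Starting at zero, obtain $\hat u$ by $\lceil g\rceil$ updates $u\leftarrow u+\hat A^{-\top}\{a-J^*(u,\bar\beta_T)\}$.

*Step 3.* Return $\operatorname{Fit}(T,B,a,L)=a^\top\hat\beta+W^*(\hat u,\hat\beta)$. Return zero if $T$ is empty or $\hat A$ is singular.

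**Algorithm 2 (Selection and estimation).** The parameters $\lambda$ and $\kappa$ are specified in Section 2.2.

*Step 0.* Let $\rho_h(z)=\mathbb E\rho_\tau(z+hZ)$, where $\rho_\tau(z)=z\{\tau-I(z\le0)\}$ and $Z\sim N(0,1)$. Minimize
$$N^{-1}\sum_{i,j}\rho_h\big(y^*_{ij}-[x^*_{ij}]_{K\sqrt\ell}^\top\,\beta\big)+\lambda\|\beta\|_1 .$$
Set the entries of absolute value at most $\lambda$ to zero. Call the result $\bar\beta$, and let $T$ be its support.

*Step 1.* Write $\theta_j(T)=\operatorname{Fit}(T,I,e_j,K\sqrt g)$, where $e_j$ is the $j$th unit vector. Remove one $j\in T$ with $|\theta_j(T)|<\lambda$, or add one $j\notin T$ with $|\theta_j(T\cup\{j\})|>4\kappa\lambda$. Repeat until no move is possible or $N$ moves have been made. Call the final set $\hat T$.

*Step 2.* Estimate $a^\top\beta_0$ by $\tilde\theta(a)=\operatorname{Fit}(\hat T,B,a_{\hat T},K)$. Put $\tilde\beta_j=\tilde\theta(e_j)$ for $j\in\hat T$, and $\tilde\beta_j=0$ otherwise.

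The computation consists of one convex minimization followed by a number of operations polynomial in $N$ and $d$.

### 2.2. Asymptotic properties

Let $f_{ij}(\cdot\mid X_i)$ be the conditional density of $\epsilon_{ij}$, and let $\Lambda_i=\operatorname{diag}(f_{ij}(0\mid X_i))_j$. Define
$$H=\frac1N\sum_i\mathbb E\,X_i^\top\Lambda_iX_i,\qquad
A=\frac1N\sum_i\mathbb E\,X_{i,T_0}^\top B_i\Lambda_iX_{i,T_0},\qquad
\Xi=\frac1N\sum_i\operatorname{Var}(X_{i,T_0}^\top B_iS_i).$$
We use the following conditions, in which $\kappa\ge1$ is a constant.

**(A1)** Each $f_{ij}(\cdot\mid X_i)$ is bounded by $\kappa$ and is $\kappa$-Lipschitz.

**(A2)** $n_i\le\kappa$, and $\mathbb E\exp\{(v^\top x_{ij})^2/\kappa^2\}\le2$ for all unit vectors $v$.

**(A3)** The eigenvalues of $H$ lie in $[1/\kappa,\kappa]$. Also $\|B_i\|\le\kappa$ and $\|A^{-1}\|\le\kappa$.

**(A4)** $\eta\to0$, $\eta\ge1/\log N$ and $s\ell\le\eta N^{3/8}$.

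**(A5)** $\lambda=C_1\sqrt{\ell/N}$, where the constant $C_1$ is sufficiently large in terms of $\kappa$, and $\min_{j\in T_0}|\beta_{0j}|\ge11\kappa^3\lambda$.

**(A6)** With probability tending to one,
$$\max_{|T|\le s}\ \sum_{i:\,\Delta_i(T)>\eta/\sqrt N}\min\{1,N^{1/4}\Delta_i(T)\}\le\eta\sqrt N .$$

A1 permits heteroscedastic errors without moments. A2 concerns only the true covariates, and it includes bounded nonrandom designs of fixed dimension. When $d\ge N$, the signal strength in A5 has the order required even for exact Gaussian data [22]. A6 is the only restriction on the recording errors.

To state the lemmas, put
$$t=\eta N^{3/8},\qquad r=\sqrt{t/N},\qquad k=\eta^{3/4}\sqrt N,\qquad \zeta=gs^{1/4}N^{-1/2}.$$
For the true data, define $W(u,\beta)=N^{-1}\sum_i\psi_i(u)^\top\tilde S_i(\beta)$ and
$$J(u)=\frac1N\sum_i\mathbb E\,X_i^\top\Lambda_i\psi_i(u),\qquad J_b(u)=\frac1N\sum_i\mathbb E\,X_i^\top\Lambda^b_i(\beta_0)\psi_i(u).$$
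Both lemmas cover $L\in\{K,K\sqrt g,\infty\}$, and they also hold with identity matrices in place of $B_i$. In them $D$ is any fixed positive integer, and $\lesssim$ hides constants depending on $\kappa$ and $D$.

**Lemma 2.1:** *Assume A1–A4. With probability tending to one, the following bounds hold uniformly over $u,u',v,\delta$ with at most $Ds$ nonzero entries, $\|u\|,\|u'\|,\|v\|\le D$ and $\|\delta\|\le Dr$. Here $\beta=\beta_0+\delta$ and $\alpha=D\eta/\sqrt N$.*

(i) $\sum_ip_i\|X_iv\|^2\lesssim t+g\sum_ip_i$ *for all* $p\in[0,1]^N$.

(ii) $W(u,\beta)-W(u,\beta_0)+J(u)^\top\delta=o(N^{-1/2})$.

(iii) $\big|v^\top\{N^{-1}\sum_iX_i^\top\Lambda_i^b(\beta)\psi_i(u)-J_b(u)\}\big|\lesssim r/b$.

(iv) $|W(u,\beta_0)-W(u',\beta_0)|\lesssim r\|u-u'\|+N^{-1}$.

(v) $\sum_{i,j}\big[\Phi\{(x_{ij}^\top\delta-\epsilon_{ij}+\alpha)/h\}-\Phi\{(x_{ij}^\top\delta-\epsilon_{ij}-\alpha)/h\}\big]\lesssim\eta\sqrt N$.

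**Lemma 2.2:** *Assume A1–A4 and A6. With probability tending to one, uniformly over $1\le|T|\le Ds$ and over $u,\beta$ supported on $T$ with $\|u\|\le D$ and $\|\beta-\beta_0\|\le Dr$,*
$$|W^*(u,\beta)-W(u,\beta)|\lesssim\begin{cases}Lk/N,&L<\infty,\\ \zeta,&L=\infty,\end{cases}
\qquad\qquad \|J^*(u,\beta)-J_b(u)_T\|\lesssim N^{-1/5}.$$

Lemma 2.1 linearizes the estimating functions of the true data. Lemma 2.2 shows that, after smoothing, all the recording errors together act like $k=o(\sqrt N)$ outliers. The bounds are uniform, so they apply to sets and directions that the adversary has influenced.

**Theorem 2.3:** *Assume A1–A6.*

(a) $\|\tilde\beta-\beta_0\|=O_p(\sqrt{s/N})$.

(b) $\mathbb P(\hat T=T_0)\to1$. *In particular, $\tilde\beta$ vanishes outside $T_0$ with probability tending to one.*

(c) *For every nonrandom sequence of unit vectors $a\in\mathbb R^d$,*
$$\sqrt N\{\tilde\theta(a)-a^\top\beta_0\}=a_{T_0}^\top A^{-1}\frac1{\sqrt N}\sum_iX_{i,T_0}^\top B_iS_i+o_p(1).\tag{1}$$
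*If $\sigma^2(a)=a_{T_0}^\top A^{-1}\Xi A^{-\top}a_{T_0}$ is bounded away from zero, then $\sqrt N\{\tilde\theta(a)-a^\top\beta_0\}/\sigma(a)\to N(0,1)$ in distribution.*

The leading term in (1) involves only the true data and the true support. For fixed $s$ and $\Xi\to\Xi_{11}$, it gives
$$\sqrt N A(\tilde\beta-\beta_0)_{T_0}\to N(0,\Xi_{11}).$$
With a nonrandom design and $B_i=V_i^{-1}\Omega_i$, where $\Omega_i$ contains the leverage weights, this is the limit law of [7]. The choice $B_i=V_i^{-1}$ is equally admissible, so leverage weights need not enter the asymptotic variance.

We next show that A6 is sharp. A *profile* is a nonrandom array $\infty\ge\gamma_1\ge\dots\ge\gamma_N\ge0$. The recorded data *obey* it if, with probability tending to one, the $i$th largest of $\Delta_1(T),\dots,\Delta_N(T)$ is at most $\gamma_i$ for all $i$ and all $|T|\le s$. Consider the condition
$$\sum_{i:\,\gamma_i>c/\sqrt N}\min(1,N^{1/4}\gamma_i)=o(\sqrt N)\quad\text{for every }c>0.\tag{2}$$

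**Theorem 2.4:** (a) *If (2) holds and $s\ell=o(N^{3/8})$, then $\eta$ can be chosen so that A4 and A6 hold for all recorded data obeying the profile.*

(b) *Suppose that (2) fails. Consider the location model $n_i=d=1$, $x_{i1}=1$, with independent and identically distributed errors. There are two sequences of such models satisfying A1–A5, each with recorded data obeying the profile, with the following property. For no estimator $\hat\theta$ does $\sqrt N(\hat\theta-\beta_0)$ have a nondegenerate centred normal limit under both.*

## 3. Examples

**Errors of one size.** Suppose that $\lfloor N^{p}\rfloor$ subjects, $0\le p\le1$, may be altered by at most $N^{-q}$ each. Then (2) holds exactly when
$$p<\tfrac12,\qquad\text{or}\qquad q>\tfrac12,\qquad\text{or}\qquad p-q<\tfrac14 .$$
For instance, $N^{0.6}$ errors of size $N^{-0.4}$ are tolerated. Their number exceeds $\sqrt N$ and their size exceeds the standard error, so neither counting outliers nor bounding the largest error would show this.

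**Mixed and cellwise errors.** For a suitable $\eta$, A6 allows the following three kinds of error together:

- arbitrary replacement of $o(\sqrt N)$ subjects;
- further errors of total size $o(N^{1/4})$;
- an error of size $o(N^{-1/2})$ in every subject.

It also allows each column of the data to be arbitrary on its own set of $o(\sqrt N/s)$ subjects, because $\Delta_i(T)$ involves at most $2s+1$ columns. For large $d$, every subject can then contain a gross error.

**The role of the bandwidth.** Consider the location model with $\beta_0=1$, $\tau=1/2$, standard normal errors and equal weights. Take $h=N^{-q}$ with $1/4<q<1/2$. The theory in [7] allows this choice, and the exponent used there in practice is $0.26$.

With probability tending to one, more than $\sqrt N$ errors lie in $[-h,0]$. Add $h$ to $\lceil\sqrt N\rceil$ of the corresponding responses. This profile satisfies (2).

The SCAD term vanishes near $\beta_0$. A consistent solution of the equation in [7] therefore equals, with probability tending to one, the root $\check\beta$ of the decreasing function $\sum_i\tilde S_i^*(\beta)$. At $\beta_0$, each altered term has risen by at least $\Phi(1)-\Phi(0)>1/3$. Since $N^{-1/2}\sum_i\tilde S_i(\beta_0)\to N(0,1/4)$,
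$$\limsup\mathbb P(\check\beta\le\beta_0)\le\Phi(-2/3)<1/2 .$$
That estimator thus loses the oracle property in a setting covered by Theorem 2.3.

## 4. Conclusions

Within the model class A1–A5, condition (2) characterizes the profiles of recording errors under which the oracle property can be guaranteed. Truncation controls the gross errors, while smoothing at a bandwidth just below $N^{-1/4}$ controls the small ones. Smoothing therefore has a statistical role as well as a computational one.

The tuning requires the bounds $\kappa$ and $\eta$, and estimated working matrices are not covered. We do not claim that the growth condition on $s\ell$ is optimal, and we have not studied finite-sample performance.

## Appendix

Throughout, $N$ is large. From A4 we have $s\ell\le t\le\eta\sqrt N\le k\le\sqrt N$ and $h^2\le r\le N^{-5/16}$. Since $s^{1/4}\le N^{3/32}$, we also have
$$\zeta=o(r),\qquad b\zeta+N^{-1/5}r=o(N^{-1/2}),\qquad Kk/N=h^2=\sqrt{\eta/N}.\tag{3}$$
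By A1, with $F_{ij}$ the conditional distribution function of $\epsilon_{ij}$,
$$\mathbb E[\Phi\{(z-\epsilon_{ij})/h\}\mid X_i]=\mathbb E_ZF_{ij}(z+hZ)=\tau+f_{ij}(0\mid X_i)z+O(z^2+h^2).\tag{4}$$
A1–A3 also show that $J$ is Lipschitz with a bounded constant, and that $\|J_b(u)-J(u)\|\lesssim b\|u\|$. By A2 and $K\to\infty$, with probability tending to one,
$$\max_{i,j}\|x_{ij}\|_\infty\le K\sqrt\ell/2.\tag{5}$$

We use Bernstein's inequality [23, Theorem 2.10] in the following form. Suppose that independent $Y_i$ satisfy $\mathbb E|Y_i|^p\le p!\,\sigma^2c^{p-2}$ for all integers $p\ge2$. Then their centred average is $O(\sigma\sqrt{x/N}+cx/N)$ with probability at least $1-2e^{-x}$.

**Proof of Lemma 2.1:** Take an $N^{-4}$-net of the arguments on each possible support. The nets have $e^{O(t)}$ points in total. On (5), $\|X_iv\|\lesssim N^{1/4}\|v\|$ for sparse $v$, so each left-hand side is $O(N^2)$-Lipschitz in $(u,u',v,\delta)$. It therefore suffices to prove each bound for fixed arguments, with failure probability $O(e^{-Ct})$ for an arbitrarily large constant $C$.

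(i) We may take $\|v\|=1$. Jensen's inequality gives $\mathbb E\exp(\|X_iv\|^2/\kappa^3)\le2$. Hence, for a set $\mathcal I$ of subjects,
$$\mathbb P\Big\{\sum_{i\in\mathcal I}\|X_iv\|^2>\kappa^3(Ct+3g|\mathcal I|)\Big\}\le e^{-Ct}(2N^{-3})^{|\mathcal I|}.$$
Summing over $\mathcal I$ proves the claim for $p\in\{0,1\}^N$. For general $p$, the weighted sum is at most the sum of the $\lceil\sum_ip_i\rceil$ largest values of $\|X_iv\|^2$, and $g\le t$.

(ii) Let $R_{ij}=\tilde S_{ij}(\beta)-\tilde S_{ij}(\beta_0)$. Then
$$|R_{ij}|\le\min(1,|x_{ij}^\top\delta|/h),\qquad \mathbb E(|R_{ij}|\mid X_i)\le\kappa|x_{ij}^\top\delta|.$$
So $\mathbb E(|R_{ij}|^p\mid X_i)\le\kappa(x_{ij}^\top\delta)^2/h$ for $p\ge2$. The entries of $\psi_i(u)$ are sub-Gaussian uniformly in $L$. Bernstein's inequality thus applies with $\sigma^2\lesssim r^2/h$ and $c\lesssim1$. It bounds the centred part by $O(t/(N\sqrt h))=O(\eta^{7/8}N^{-1/2})$. By (4), the mean is $-J(u)^\top\delta+O(r^2+h^2)$.

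(iii) Apply Bernstein's inequality with $\sigma,c\lesssim1/b$. The conditional mean of the $j$th diagonal entry of $\Lambda_i^b(\beta)$ is $\kappa$-Lipschitz in $x_{ij}^\top\delta$. The mean of the average therefore differs from $v^\top J_b(u)$ by $O(r)$.

(iv) Truncation is 1-Lipschitz, so we may take $\sigma,c\lesssim\|u-u'\|$. By (4), the mean is $O(h^2\|u-u'\|)$.

(v) Each subject contributes a bounded nonnegative variable with mean $O(\alpha)$. The sum is therefore $O(N\alpha+t)=O(\eta\sqrt N)$. ∎

**Proof of Lemma 2.2:** We apply Lemma 2.1 with $D+1$ in place of $D$. Split $T\cup T_0$ into at most $D+1$ blocks of size at most $s$. Classify subject $i$ by the largest value of $\Delta_i(\cdot)$ over the blocks. Call it *gross* if this value exceeds $N^{-1/4}$, *tiny* if it is at most $\eta/\sqrt N$, and *moderate* otherwise. Writing $\Delta_i=\Delta_i(T\cup T_0)$, A6 gives
$$\#\{\text{gross}\}\lesssim\eta\sqrt N,\qquad\sum_{\text{moderate}}\Delta_i\lesssim\eta N^{1/4},\qquad\sum_{\text{not gross}}\Delta_i\lesssim\eta\sqrt N.\tag{6}$$
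Since $\|\beta-\beta_0\|\le1$, the true and recorded residuals at $\beta$ differ by at most $\Delta_i$.

*Number of deletions.* Call a subject *long* if some true row has $\|x_{ij,T}\|>g\sqrt{|T|}/2$. Call two subjects *aligned* if neither is long and some true inner product $x_{ij,T}^\top x_{i'j',T}$ exceeds $g^2\sqrt{|T|}/2$ in absolute value.

By A2, each of these events has probability $O(e^{-g^2/(4\kappa^2)})$. For the first, use Jensen's inequality over the coordinates; for the second, condition on one subject. Events involving disjoint sets of subjects are independent. Hence the probability that some $T$ has $\lceil t\rceil$ long subjects, or $\lceil t\rceil$ disjoint aligned pairs, is at most
$$e^{O(t)}\big(CN^2e^{-g^2/(4\kappa^2)}\big)^{t}\to0 .$$

The rows of a non-gross subject move by $O(N^{-1/4})$ on $T$. A subject removed in the first deletion is therefore gross or long. A pair removed in the second contains such a subject or is aligned. Thus the set $\mathcal E$ of gross or deleted subjects satisfies $|\mathcal E|\lesssim\eta\sqrt N$.

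*Subjects in $\mathcal E$.* Let $v$ be a unit vector supported on $T$. Bound the norm of the Gram matrix of the retained rows in $\mathcal E$ by its largest absolute row sum. Together with Lemma 2.1(i), this gives
$$\sum_{i\in\mathcal E}\big(\omega_i\|X_i^*v\|^2+\|X_iv\|^2\big)\lesssim g^2s+g^2|\mathcal E|\sqrt s+t+g|\mathcal E|\lesssim g^2\sqrt{Ns}.$$
For finite $L$, these subjects contribute $O(Lk/N)$ to $W^*-W$. For $L=\infty$, the Cauchy–Schwarz inequality bounds their contribution by $O(\zeta)$. They contribute $O(g^2\sqrt{s/N}/b)$ to the difference between $v^\top J^*$ and the average in Lemma 2.1(iii).

*Other subjects.* For $i\notin\mathcal E$ we have $\omega_i=1$ and $\|\psi_i^*(u)-\psi_i(u)\|\lesssim\Delta_i\le1$. Put $p_i=\|\tilde S_i^*(\beta)-\tilde S_i(\beta)\|_\infty\le1$. Use $p_i\le\Delta_i/h$ for moderate subjects and Lemma 2.1(v) for tiny ones. By (6),
$$\sum_{i\notin\mathcal E}p_i\lesssim\eta N^{1/4}/h+\eta\sqrt N\lesssim k .$$
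The contribution to $W^*-W$ is at most a constant times $N^{-1}\sum_{i\notin\mathcal E}(\Delta_i+p_i\|\psi_i(u)\|)$. This is $O(Lk/N)$ for finite $L$. For $L=\infty$, Lemma 2.1(i) and the Cauchy–Schwarz inequality bound it by $O(\sqrt{k(t+gk)}/N)=O(\zeta)$.

Finally, by Lemma 2.1(i) with weights $\Delta_i$, the errors in these subjects change $v^\top J^*$ by at most a constant times
$$\frac1{Nb^2}\sum_{i\notin\mathcal E}\Delta_i\big(1+\|X_iu\|^2+\|X_iv\|^2\big)\lesssim gN^{-3/10}.$$
Adding the bound in Lemma 2.1(iii) gives $\|J^*-(J_b)_T\|\lesssim g^2N^{-17/80}\lesssim N^{-1/5}$. ∎

**Proof of Theorem 2.3:** We work on events whose probability tends to one. The constant $C_0$ below depends only on $\kappa$. Other constants may also depend on $C_1$.

*Part 1: the initial estimate.* Put $R=32\kappa s\lambda$, which tends to zero, and let
$$\mathcal L(\delta)=N^{-1}\sum_{i,j}\{\rho_h(\epsilon_{ij}-x_{ij}^\top\delta)-\rho_h(\epsilon_{ij})\}.$$
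Let $\mathcal L^*(\delta)$ be the increment from $\beta_0$ to $\beta_0+\delta$ of the unpenalized loss in Algorithm 2. We compare the two on $\|\delta\|_1\le R$. By (5), both $|x_{ij}^\top\delta|$ and its truncated recorded version are at most $V=K\sqrt\ell R$.

Classify the subjects as in (6), using the single block $T_0$. Gross subjects contribute $O(V\eta/\sqrt N)$ to $\mathcal L^*-\mathcal L$. For the others, truncation leaves the columns $T_0$ unchanged, so their residuals at $\beta_0$ are $\epsilon^*_{ij}$.

In column $l$, the truncated recorded entry differs from the true one by at most $\min\{\Delta_i(\{l\}),2K\sqrt\ell\}$. Since $\rho_h$ is 1-Lipschitz, A6 shows that restoring the true covariates in the terms involving $\delta$ costs $O(V\eta/\sqrt N)$.

It remains to replace $\epsilon^*_{ij}$ by $\epsilon_{ij}$. For $|v|\le V$, the derivative of $z\mapsto\rho_h(z-v)-\rho_h(z)$ is bounded in absolute value by
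$$\pi(z)=\mathbb P(|z+hZ|\le V)\le V/h .$$
Moderate subjects therefore cost $O(Vk/N)$. An observation of a tiny subject costs at most $N^{-1}\int_{|z-\epsilon_{ij}|\le\eta/\sqrt N}\pi(z)\,dz$. By A1, the sum of these bounds over all observations has mean $O(V\eta/\sqrt N)$. Hence
$$\sup_{\|\delta\|_1\le R}|\mathcal L^*-\mathcal L|=O_p(Vk/N)=o_p(R\sqrt{\ell/N}).$$

Now fix a visit index $j$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality [24, Theorem 4.12] bound the $\ell$th moment of the supremum of the $j$th part of $|\mathcal L-\mathbb E\mathcal L|$ by
$$(4R)^\ell\,\mathbb E\Big\|N^{-1}\sum_i\sigma_ix_{ij}\Big\|_\infty^\ell\le d\big(C\kappa R\sqrt{\ell/N}\big)^\ell ,$$
where $C$ is an absolute constant. Markov's inequality gives $\sup|\mathcal L-\mathbb E\mathcal L|\le C_0R\sqrt{\ell/N}$. Integrating (4) gives
$$\mathbb E\mathcal L(\delta)=\tfrac12\delta^\top H\delta+O(\|\delta\|^3+h^2\|\delta\|).$$
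For $C_1\ge8C_0$, we conclude that $\mathcal L^*(\delta)\ge\|\delta\|^2/(4\kappa)-\lambda R/4$ on the ball.

Suppose that $\|\delta\|_1\le R$ and that the penalized objective at $\beta_0+\delta$ is at most its value at $\beta_0$. Then
$$\frac{\|\delta\|^2}{4\kappa}+\lambda\|\delta\|_1\le\frac{\lambda R}4+2\lambda\sqrt s\|\delta\|\le\frac{\lambda R}2+\frac{\|\delta\|^2}{8\kappa}.$$
In particular $\|\delta\|_1\le R/2$. By convexity, every minimizer lies in the ball and satisfies this inequality. After thresholding,
$$\|\bar\beta\|_0\lesssim s,\qquad\|\bar\beta-\beta_0\|\lesssim\sqrt s\lambda\lesssim r.\tag{7}$$

*Part 2: Algorithm 1.* Let $1\le|T|\lesssim s$, $\|\bar\beta_T-\beta_0\|\lesssim r$ and $\|a\|\le1$. Suppose either that $B_i=I$ and $L=K\sqrt g$, or that $T=T_0$ and $L=K$. All bounds in this part are uniform in $T$ and $a$. Put
$$M=N^{-1}\sum_i\mathbb E\,X_i^\top B_i\Lambda_iX_i,\qquad\xi=N^{-1}\sum_iX_i^\top B_i\tilde S_i(\beta_0).$$
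In both cases $\|M_{TT}^{-1}\|\le\kappa$ and $\|M\|\lesssim1$. Let $\beta^{[T]}$ be the vector supported on $T$ that solves $\{\xi-M(\beta-\beta_0)\}_T=0$. Lemma 2.1(iv) gives $\|\xi_T\|\lesssim r$. Also $\|(\beta_0)_{T^c}\|\lesssim r$, so $\|\beta^{[T]}-\beta_0\|\lesssim r$.

Define $A_b$ as $M_{TT}$ with $\Lambda_i^b(\beta_0)$ in place of $\Lambda_i$. Then $\|A_b-M_{TT}\|\lesssim b$, and Lemma 2.2 with $L=\infty$ gives $\|\hat A-A_b\|\lesssim N^{-1/5}$.

By Lemmas 2.1(ii) and 2.2, the average in Step 1 equals $M_{TT}(\beta^{[T]}-\beta)+O(\zeta)$ whenever $\|\beta-\beta^{[T]}\|\lesssim r$. An update thus turns a distance $z$ from $\beta^{[T]}$ into $O(bz+\zeta)$. Since $b\to0$ and $\zeta=o(r)$, the iterates stay in this neighbourhood, and
$$\|\hat\beta-\beta^{[T]}\|\lesssim\zeta.\tag{8}$$

For Step 2, consider $\Psi(u)=u+A_b^{-\top}\{a-J_b(u)_T\}$ on $\|u\|\le4\kappa$. Without truncation this map would be the constant $A_b^{-\top}a$, whose norm is at most $2\kappa$. The part removed by truncation, $\chi(z)=z-[z]_L$, satisfies $\chi(0)=0$ and
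$$|\chi(z)-\chi(z')|\le|z-z'|\,(|z|+|z'|)/L .$$
By A1–A3, $\Psi$ therefore has Lipschitz constant $O(1/L)$, and it maps the ball into the ball of radius $3\kappa$. Its fixed point $u_L$ is nonrandom for given $T$ and $a$. It satisfies $J_b(u_L)_T=a$, and so
$$\|J(u_L)_T-a\|\lesssim b,\qquad\|u_L-M_{TT}^{-\top}a\|\lesssim b+1/L.\tag{9}$$
By Lemma 2.2, the update in Step 2 is within $O(N^{-1/5})$ of $\Psi$ on the ball. Its iterates stay in the ball, and
$$\|\hat u-u_L\|\lesssim N^{-1/5}.\tag{10}$$
A further application of Lemma 2.2 gives
$$\operatorname{Fit}(T,B,a,L)=a^\top\hat\beta+W(\hat u,\hat\beta)+O(Lk/N).\tag{11}$$

*Part 3: selection.* Here $B_i=I$, $M=H$ and $L=K\sqrt g$. Let $\mathcal I=\{i:\|X_i\hat u\|>L\}$. Lemma 2.1(i) gives $L^2|\mathcal I|\lesssim t+g|\mathcal I|$. Since $K\to\infty$, it follows that $g|\mathcal I|\lesssim t$ and $\sum_{i\in\mathcal I}\|X_i\hat u\|\lesssim t$. Removing the truncation from $W(\hat u,\hat\beta)$ thus costs $O(t/N)=o(N^{-1/2})$.

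By A2, removing the truncation from $J(\hat u)$ costs $O(e^{-cL^2})=O(1/N)$. So (9) and (10) give $\|H_{TT}\hat u-a\|\lesssim b$. Now take $a=e_j$ in (11), and apply Lemma 2.1(ii) without truncation. By (3) and (8),
$$\theta_j(T)=\beta_j^{[T]}+(e_j-H_{TT}\hat u)^\top(\hat\beta-\beta^{[T]})+o(\lambda)=\beta^{[T]}_j+o(\lambda),\tag{12}$$
uniformly over the sets $T$ allowed in Part 2.

Put $U^{[T]}=\xi-H(\beta^{[T]}-\beta_0)$, which vanishes on $T$, with $\beta^{[\emptyset]}=0$. Every coordinate of $\xi$, $U^{[T_0]}$ and $\beta^{[T_0]}-\beta_0$ has the form $v^\top\xi$, with $v$ nonrandom and of bounded norm. By (4), sub-Gaussian concentration and a union bound, all these coordinates are at most $\lambda_0=C_0\sqrt{\ell/N}$ in absolute value, after enlarging $C_0$. We take $C_1\ge8\kappa C_0$.

Among vectors supported on $T$, $\beta^{[T]}$ minimizes
$$Q(\beta)=\tfrac12(\beta-\beta_0)^\top H(\beta-\beta_0)-\xi^\top(\beta-\beta_0).$$
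Define $P(T)=Q(\beta^{[T]})+3\kappa\lambda^2|T|$. Since $\|\xi\|_\infty\le\lambda$,
$$P(T)\ge\|\beta^{[T]}-\beta_0\|^2/(4\kappa)+2\kappa\lambda^2|T|-\kappa\lambda^2s.\tag{13}$$
By (7), the initial value $P_0$ is at most $Cs\lambda^2$. By (13), any $T$ with $P(T)\le P_0+3\kappa\lambda^2$ has $|T|\lesssim s$ and
$$\|\bar\beta_T-\beta_0\|\le\|\bar\beta-\beta_0\|+\|\beta^{[T]}-\beta_0\|\lesssim r .$$
Hence, as long as the current set has $P(T)\le P_0$, (12) holds with error at most $\lambda/2$ for $T$ and for all its one-element enlargements.

For $j\in T$, let $\nu=1/(H_{TT}^{-1})_{jj}\in[1/\kappa,\kappa]$. Block inversion gives
$$Q(\beta^{[T\setminus j]})-Q(\beta^{[T]})=\tfrac12\nu(\beta_j^{[T]})^2,\qquad U_j^{[T\setminus j]}=\nu\beta_j^{[T]}.$$
A removal therefore raises $Q$ by at most $2\kappa\lambda^2$, and an addition lowers it by at least $4\kappa\lambda^2$. Each move lowers $P$ by at least $\kappa\lambda^2$. By (13), the search stops after $O(s)$ moves.

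At the final set $T$, we have $|\beta_j^{[T]}|\ge\lambda/2$ for $j\in T$, and $|U_j^{[T]}|\le5\kappa^2\lambda$ for $j\notin T$. Let $z=\beta^{[T]}-\beta^{[T_0]}$. Then $|z_j|\ge\lambda/2$ on $T\setminus T_0$, and A5 gives $|z_j|\ge10\kappa^3\lambda$ on $T_0\setminus T$. Consequently,
$$\frac{\|z\|^2}\kappa\le z^\top Hz=z^\top(U^{[T_0]}-U^{[T]})\le\lambda_0\|z_{T\setminus T_0}\|_1+5\kappa^2\lambda\|z_{T_0\setminus T}\|_1\le\frac{\|z\|^2}{2\kappa}.$$
So $z=0$, which forces $T=T_0$. This proves (b).

*Part 4: the expansion.* Now take $T=T_0$, $L=K$ and the given $B_i$, so that $M_{TT}=A$. Write $a$ for $a_{T_0}$. By (3), (11) and Lemma 2.1(ii),
$$\tilde\theta(a)-a^\top\beta_0=W(\hat u,\beta_0)+\{a-J(\hat u)_T\}^\top(\hat\beta-\beta_0)+o(N^{-1/2}).$$
By (10) and Lemma 2.1(iv), replacing $\hat u$ by $u_K$ costs $O(N^{-1/5}r+N^{-1})$. By (8) and (9), then replacing $\hat\beta-\beta_0$ by $A^{-1}\xi_T$ costs $O(b\zeta)$. Both costs are $o(N^{-1/2})$ by (3). Thus, uniformly in $\|a\|\le1$,
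$$\tilde\theta(a)-a^\top\beta_0=N^{-1}\sum_ic_i^\top\tilde S_i(\beta_0)+o(N^{-1/2}),\tag{14}$$
where
$$c_i=\psi_i(u_K)+B_i^\top X_{i,T}A^{-\top}\{a-J(u_K)_T\}.$$

Each $c_i$ is a nonrandom function of $X_i$. Put $c_i^0=B_i^\top X_{i,T}A^{-\top}a$. By (9) and $K\to\infty$, $\mathbb E\|c_i-c_i^0\|^2\to0$ uniformly in $i$ and $a$. A1 gives $\mathbb E(\|\tilde S_i(\beta_0)-S_i\|^2\mid X_i)\lesssim h$. Therefore
$$N^{-1}\sum_i\{c_i^\top\tilde S_i(\beta_0)-c_i^{0\top}S_i\}$$
has variance $o(1/N)$. By (4), its mean is $O(h^2)=o(N^{-1/2})$. This proves (1). The variables $c_i^{0\top}S_i$ are independent and centred, with bounded third moments, so Lyapunov's theorem completes (c).

Finally, the average in (14) has second moment $O(1/N)$ uniformly in $a$. Summing over $a=e_j$, $j\in T_0$, and using (b) proves (a). ∎

**Proof of Theorem 2.4:** (a) By (2) and a diagonal argument, some $\eta\to0$ satisfies
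$$\sum_{i:\,\gamma_i>\eta/\sqrt N}\min(1,N^{1/4}\gamma_i)\le\eta\sqrt N .$$
Increasing $\eta$ preserves this inequality, so we can also arrange A4. The left-hand side is nondecreasing in each $\gamma_i$, which gives A6.

(b) Put $w=N^{-1/4}$ and $\gamma_i'=\min(\gamma_i,w)$. Since (2) fails, there are $c_0\in(0,1)$ and a subsequence along which
$$\sum_{i:\,\gamma_i>c_0w^2}\gamma_i'\ge c_0N^{1/4}.$$
We work along this subsequence, and leave the data unaltered for other $N$. Fix a small $c\in(0,c_0]$, and let $n$ be the least integer with $\sum_{i\le n}\gamma'_i\ge cN^{1/4}$. Then $c_0w^2\le\gamma_i'\le w$ for $i\le n$, so
$$c\sqrt N\le n\le1+cN^{3/4}/c_0 .$$
Let $n_0=\lceil N^{1/4}\rceil$ and $p=(n-n_0)/(2N)\le cw/(2c_0)$. Let $\iota$ be uniform on $\{n_0+1,\dots,n\}$. The first $n_0$ values of $\gamma_i'$ sum to at most 2, and hence
$$\mu:=p\,\mathbb E\gamma'_\iota=\{c/2+o(1)\}w^3 .$$

In the first model, $\beta_0=1$ and the errors have the $N(-\Phi^{-1}(\tau),1)$ density $f_0$. Choose a smooth, compactly supported density $G$ that is positive on $[-1,1]$, and put $m(z)=pG(z/w)/w$. For small $c$ we have $m\le f_0$. Independently for each subject, with probability $m(\epsilon_i)/f_0(\epsilon_i)$, the adversary draws a copy of $\iota$ and adds $\gamma'_\iota$ to $y_i$.

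These data obey the profile. Indeed, the number of drawn indices not exceeding $q$ is zero for $q\le n_0$, and is otherwise binomial with mean at most $q/2$. By Chernoff's bound, it is at most $q$ for every $q$ with probability at least $1-\sum_{q>n_0}e^{-q/6}\to1$. On that event the $q$th smallest drawn index is at least $q$. So the $q$th largest alteration is at most $\gamma_q$.

The recorded errors are independent, with common density
$$f_1(z)=f_0(z)+\mathbb E\,m(z-\gamma'_\iota)-m(z).$$
We have $\|f_1-f_0\|_\infty\lesssim\mu/w^2\to0$ and $\|f_1'-f_0'\|_\infty\lesssim\mu/w^3\lesssim1$. The corresponding distribution function satisfies
$$\tau-F_1(0)=\mathbb E\int_{-\gamma'_\iota}^0m(z)\,dz\asymp\mu/w\asymp N^{-1/2}.$$
The $\tau$-quantile $q_N$ of $f_1$ is therefore positive and of exact order $N^{-1/2}$.

In the second model, $\beta_0=1+q_N$, the error density is $f_1(\cdot+q_N)$, and the data are recorded exactly. With $B_i=1$, both models satisfy A1–A5 for a common $\kappa$, and their recorded data have the same distribution. A nondegenerate centred normal limit in the first model gives $\mathbb P(\hat\theta\le1)\to1/2$. Such a limit in the second gives $\limsup\mathbb P(\hat\theta\le1)<1/2$ along the subsequence, because $\liminf\sqrt Nq_N>0$ there. The two conclusions are incompatible. ∎
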